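# The Exact Price of an Approximate Oracle in Frank-Wolfe and Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe and matching pursuit still converge when their linear oracle has relative accuracy $\delta$, and the known rates pay a factor $1/\delta^2$ for it. We determine how far this can be improved. For $L$-smooth convex objectives over sets of diameter $D$, the best error that a deterministic method can guarantee with $T$ calls to the Frank-Wolfe oracle is
$$\Big(\frac{\pi^2}{16}+o(1)\Big)\,\frac{2-\delta}{\delta}\,\frac{LD^2}{T}.$$
The gain in $\delta$ comes from starting each call at the previous atom. Descent methods that start it at their current iterate must pay $1/\delta^2$, and so must every deterministic method that uses the matching pursuit oracle. We prove corresponding bounds for linear rates.

## 1 Introduction

Frank-Wolfe (FW) [4] and matching pursuit (MP) [13] build a solution from a set of atoms, one atom at a time. They reach the atoms only through a linear minimization oracle (LMO). This call is often the dominant cost, so it is commonly solved approximately.

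Locatello, Khanna, Tschannen and Jaggi [11] analyze both families with an oracle of relative accuracy $\delta\in(0,1]$. For FW, their Theorem 1 bounds the error after $T$ steps by
$$\frac{2(LD^2/\delta+\varepsilon_0)}{\delta T+2},\tag{1}$$
where $\varepsilon_0$ is the initial error. For MP on a $\mu$-strongly convex objective, their Theorem 7 gives the contraction factor
$$1-\delta^2\,\frac{\mu}{L}\,\frac{\mathrm{mDW}(\mathcal A)^2}{\operatorname{radius}(\mathcal A)^2},\tag{2}$$
where $\mathrm{mDW}$ is their minimal intrinsic directional width. The two families use different definitions of relative accuracy, yet both bounds charge a factor $1/\delta^2$.

We show that the two oracles have different prices, and we compute both.

- **Warm starts.** Calling the FW oracle at the previous atom reduces $1/\delta^2$ to $(2-\delta)/\delta$. The resulting FW variant is affine invariant and does not need to know $\delta$.
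- **The optimal sublinear rate.** We give an algorithm and a lower bound with the same leading term, $\frac{\pi^2}{16}\frac{2-\delta}{\delta}\frac{LD^2}{T}$. To our knowledge the constant is new even for an exact oracle, where the classical upper and lower bounds have constants $2$ and $1/4$.
- **Where $1/\delta^2$ is necessary.** No corrective step removes this factor from (1) if the oracle is called at the iterates of a descent method. With the MP oracle, (2) is exactly optimal for least squares among all deterministic methods.
- **Linear rates.** With the FW oracle, $\delta^2$ in (2) improves to $\delta/(2-\delta)$. For least squares the resulting exponent is optimal as the width tends to zero.

**Notation.** Throughout, $\mathcal A$ is a compact subset of a Hilbert space $\mathcal H$, and $\operatorname{conv}(\mathcal A)$ is its closed convex hull. We write $\operatorname{radius}(\mathcal A)=\max_{z\in\mathcal A}\|z\|$ and
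$$\mathrm{mDW}(\mathcal A)=\inf_{g\in\operatorname{lin}(\mathcal A),\,\|g\|=1}\ \max_{z\in\mathcal A}\langle g,z\rangle .$$
The objective $f$ is convex and $L$-smooth on all of $\mathcal H$. A minimizer over the relevant domain is $x^\star$, and $\varepsilon_t=f(x_t)-f(x^\star)$. We set
$$q:=1-\delta,\qquad \delta_\star:=\frac{\delta}{2-\delta},\qquad\text{so that}\quad \delta^2\le\delta_\star\le\delta .$$

## 2 Approximate Linear Oracles

We consider two problems. The *constrained problem* minimizes $f$ over $\operatorname{conv}(\mathcal A)$, where $\operatorname{diam}(\mathcal A)\le D$, starting from a given atom $x_0=z_0$. The *span problem* minimizes $f$ over $\operatorname{lin}(\mathcal A)$, where $\mathcal A=-\mathcal A$, starting from $x_0=z_0=0$.

**Definition 1.** Given a direction $g\in\mathcal H$ and an *anchor* $a\in\operatorname{conv}(\mathcal A)$, the oracle $\mathrm{LMO}_\delta(g,a)$ returns an atom $z\in\mathcal A$ with
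$$\langle g,z-a\rangle\le\delta\min_{y\in\mathcal A}\langle g,y-a\rangle .$$
Equivalently,
$$\langle g,z\rangle\le q\langle g,a\rangle+\delta\langle g,y\rangle\qquad\text{for all }y\in\operatorname{conv}(\mathcal A).\tag{3}$$

This is the FW oracle of [9, 11], where the anchor is always the current iterate. We read it as a guarantee of the subroutine at every feasible anchor. A subroutine that serves all runs of FW has this property, since any feasible point can be an iterate. An example is one step of a solver for linear problems that contracts the optimality gap by a factor $q$.

The MP oracle of [11] is the special case in which the anchor is fixed at $a=0$. It models an approximation algorithm that takes no starting point.

**Definition 2.** A *method* knows $f$ completely, together with $z_0$ and the numerical parameters, and sees $\mathcal A$ through $T$ oracle calls with answers $z_1,\dots,z_T$. Let $Z_t=\{z_0,\dots,z_t\}$ for the constrained problem and $Z_t=\{\pm z_0,\dots,\pm z_t\}$ for the span problem. Call $t$ may use any direction and any anchor in $\operatorname{conv}(Z_{t-1})$. The output $x_T$ lies in $\operatorname{conv}(Z_T)$ for the constrained problem and in $\operatorname{lin}(Z_T)$ for the span problem.

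Only oracle calls are counted. For a deterministic method, the restrictions on anchors and outputs amount to feasibility: the answers received so far remain valid if there are no other atoms.

## 3 Warm-Started Greedy Algorithms

### 3.1 Constrained optimization

The first algorithm is classical FW with a different anchor.

> **Algorithm 1: Warm-Started Frank-Wolfe**
>
> For $t=1,\dots,T$:
> 1. $z_t:=\mathrm{LMO}_\delta(\nabla f(x_{t-1}),\,z_{t-1})$
> 2. $x_t:=x_{t-1}+\frac{2}{t+1}(z_t-x_{t-1})$

To reach the optimal constant, we also change the weights and pull each direction towards the average of the earlier ones.

> **Algorithm 2: Cosine-Weighted Frank-Wolfe**
>
> Let $\tau_t:=\cos\frac{\pi t}{2T}$, $\ \gamma_t:=\frac{\tau_{t-1}-\tau_t}{1-\tau_t}$, and $g_0=\bar g_0:=\nabla f(z_0)$.
>
> For $t=1,\dots,T$:
> 1. $z_t:=\mathrm{LMO}_\delta(g_{t-1},\,z_{t-1})$
> 2. $x_t:=(1-\gamma_t)x_{t-1}+\gamma_tz_t$
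> 3. Let $g_t$ solve $\ g=\nabla f\big(x_t-\frac{\tau_t(1-\gamma_t)}{L}(g-\bar g_{t-1})\big)$
> 4. $\bar g_t:=(1-\gamma_t)\bar g_{t-1}+\gamma_tg_t$

Line 3 has a unique solution because its right side is a contraction in $g$. It is a proximal step on $f$ with condition number at most $2$, and it needs no oracle call. We assume that it is solved exactly.

### 3.2 Optimization over the linear span

For the span problem we warm-start the oracle and damp the MP step by $\delta$. Let $r\ge\operatorname{radius}(\mathcal A)$.

> **Algorithm 3: Warm-Started Matching Pursuit**
>
> For $t=1,\dots,T$:
> 1. $z_t:=\mathrm{LMO}_\delta(\nabla f(x_{t-1}),\,z_{t-1})$
> 2. $x_t:=x_{t-1}-\frac{\delta}{Lr^2}\langle\nabla f(x_{t-1}),z_t\rangle\,z_t$

### 3.3 Discussion

An oracle anchored at the iterate recovers a fraction $\delta$ of the available slope. The progress of a step is quadratic in that slope, which gives $\delta^2$.

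An oracle anchored at its last answer keeps the work of earlier calls. Since the gradient moves slowly, the atom tracks the exact linear minimizer in value with a lag of about $1/\delta$ steps. This lag enters the rate only linearly.

## 4 Sublinear Convergence Rates

This section concerns the constrained problem. All proofs are in the appendix.

**Theorem 3.** *For every $T\ge1$, Algorithm 1 satisfies*
$$\varepsilon_T\le\frac{2LD^2}{\delta_\star(T+1)}+\frac{q\,\big(2\varepsilon_0+LD^2(1+4\ln T)\big)}{\delta^2\,T(T+1)} .$$

The algorithm uses no norm, and the bound holds with $L$ and $D$ measured in any norm.

For $\delta<1$, a bound in terms of $LD^2$ alone requires some control of $\varepsilon_0$, because on a linear objective the error may shrink by only a factor $q$ per call. We call an instance *admissible* if $\varepsilon_0\le LD^2$.

**Theorem 4.** *There is a constant $C_\delta$, depending only on $\delta$, such that on every admissible instance Algorithm 2 satisfies*
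$$\varepsilon_T\le\frac{\pi^2}{16}\,\frac{LD^2}{\delta_\star T}+C_\delta\,\frac{LD^2}{T^{3/2}} .$$

**Lower bounds.** The leading term cannot be reduced. In the next theorem $\delta$ is fixed, and $o(1)$ tends to zero as $T\to\infty$, uniformly over methods.

**Theorem 5.** *Let $\dim\mathcal H\ge2T+1$ and $f(x)=\frac L2\|x\|^2$.*

*(a) For every deterministic method there are an admissible instance with finitely many atoms and valid oracle answers such that*
$$\varepsilon_T\ge\Big(\frac{\pi^2}{16}-o(1)\Big)\frac{LD^2}{\delta_\star T}.$$

*(b) If all anchors $a$ of the method satisfy $f(a)\le f(x_0)$, the same holds with $\delta^2$ in place of $\delta_\star$.*

Part (b) covers FW with line search or short steps, as well as the away-step, pairwise and fully corrective variants. It also covers the norm-corrective FW of [11] without the optional atom correction, which needs further access to $\mathcal A$. For all of these, the term $LD^2/(\delta^2T)$ in (1) is necessary.

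Theorems 4 and 5(a) together give the main result.

**Corollary 6.** *Let $\mathcal E(T,\delta)$ be the infimum, over deterministic methods, of the worst error on admissible instances of any dimension. For every $\delta\in(0,1]$,*
$$\lim_{T\to\infty}\frac{T\,\mathcal E(T,\delta)}{LD^2}=\frac{\pi^2}{16}\cdot\frac{2-\delta}{\delta}.$$

Algorithm 2 does not use $\delta$, so it attains this limit for all accuracies at once.

**Randomized methods and small dimension.** Theorem 5 spends a new dimension on each call and hides the atoms from the method. Neither is needed for the order $1/(\delta T)$.

**Theorem 7.** *Let $\delta\le1/8$, $n=4\lfloor1+16\delta T\rfloor$ and $f(x)=\frac12\|x\|^2$. There are a finite atom set whose convex hull is the unit simplex of $\mathbb R^n$, a starting atom, and a fixed deterministic oracle with memory, such that after any $T$ calls every $x\in\operatorname{conv}(Z_T)$ satisfies*
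$$f(x)-f(x^\star)\ge\frac{LD^2}{13\,(1+16\delta T)},\qquad\text{where } L=1,\ D=\sqrt2 .$$

This bound holds surely for randomized methods that obey Definition 2, even if they know the atoms and the oracle's rule. For a target error $\varepsilon$, the dimension is $O(LD^2/\varepsilon)$, independent of $\delta$.

## 5 Linear Convergence Rates

We now turn to the span problem.

**Theorem 8.** *Let $f$ be $\mu$-strongly convex, and let $\mathrm{mDW}(\mathcal A)\ge\omega r>0$. Then Algorithm 3 satisfies*
$$\varepsilon_T\le\exp\Big(-\delta_\star\,\frac\mu L\,\omega^2\Big(T-\frac1\delta\Big)\Big)\,\varepsilon_0 .$$

Thus $\delta_\star$ replaces $\delta^2$ in (2), at the cost of $1/\delta$ additional steps.

**Lower bounds.** The matching bound depends on how far from the origin the anchors may lie.

**Theorem 9.** *Let $\omega\in(0,1)$, $b\in[0,1]$ and $\dim\mathcal H\ge2T+1$. Let $f(x)=\frac12\|x-x^\star\|^2$ with $\|x^\star\|=\omega$. Consider a deterministic method whose anchors have norm at most $b$. There are a symmetric set $\mathcal A\ni x^\star$ with $\operatorname{radius}(\mathcal A)\le1$ and $\mathrm{mDW}(\mathcal A)\ge\omega$, and valid oracle answers, such that*
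$$\varepsilon_T\ge\Big(1+\frac{\delta^2\omega^2}{1-(qb+\delta\omega)^2}\Big)^{-T}\varepsilon_0 .\tag{4}$$
*For $b=1$, which is no restriction on the method, this gives*
$$\varepsilon_T\ge\exp\Big(-\frac{\delta_\star\omega^2T}{1-\omega}\Big)\varepsilon_0 .$$

For least squares, the exponent in Theorem 8 is therefore optimal up to the factor $1-\omega$. We do not address the optimal dependence on $L/\mu$.

## 6 On the Relationship Between the Two Oracles

Setting $b=0$ in Theorem 9 gives the price of the MP oracle.

**Corollary 10.** *With the MP oracle, every deterministic method has an instance as in Theorem 9 on which*
$$\varepsilon_T\ge(1-\delta^2\omega^2)^T\varepsilon_0 .$$
*If $\delta^2(T+1)>1$, it also has a least-squares instance with $\operatorname{radius}(\mathcal A)\le1$ and $x^\star\in\mathcal A$ on which*
$$\varepsilon_T\ge\frac{1}{2e\,\delta^2(T+1)} .$$

The first bound equals (2) for $L=\mu$. On this class, plain MP is exactly optimal for every $T$.

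Locatello et al. [11] obtain the MP step as the limit of the FW step on $\alpha\mathcal A$ as $\alpha\to\infty$. After rescaling by $1/\alpha$, a bounded iterate becomes an anchor of norm $b=O(1/\alpha)$. For small $\omega$, the exponent in (4) is asymptotic to
$$\frac{\delta^2\omega^2}{1-q^2b^2}.$$
This is of order $\delta\omega^2$ only if $1-b=O(\delta)$. The extra strength of the FW oracle comes from anchors of nearly maximal norm, and the limit $\alpha\to\infty$ discards them.

## 7 Relation to Prior Work

**Approximate oracles.** The multiplicative FW oracle appears in Lacoste-Julien et al. [9]. The factor $1/\delta^2$ occurs in the FW or MP rates of [9, 11, 12, 16]. For MP, relative accuracy is the weakness parameter of greedy approximation. The $\delta^2$ dependence in Corollary 10 is in line with Temlyakov's results on the weak orthogonal greedy algorithm [19]. Additive oracle errors are treated in [3, 7], and inexact gradients in [6].

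Warm-starting inner solvers is common practice, and Braun, Pokutta and Zink [2] run FW on top of augmentation oracles. Our proof of Theorem 3 shows that a warm-started multiplicative oracle has a small additive error, and then follows the standard analysis in [7].

**Lower bounds.** The simplex examples of Jaggi [7] and Lan [10] give $(\frac14-o(1))LD^2/T$ for an exact oracle. Taylor, Hendrickx and Glineur [18] compute the worst case of classical FW numerically. Recent lower bounds concern exact oracles over strongly convex or smooth sets [5, 17]. The lower bound in [11, Theorem 8] concerns one step of one algorithm with an exact oracle. We know of no earlier lower bound that captures the dependence on $\delta$ for all methods using the FW oracle.

**Techniques.** Choosing hidden directions orthogonal to past queries goes back to Nemirovski and Yudin [14]. Atoms that each add one new coordinate to earlier vectors also appear in lower bounds for plain MP; see [8]. The analysis of Algorithm 2 uses the duality between FW and subgradient methods [1], and a smoothed duality gap in the spirit of Nesterov [15].

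## Appendix A: Proofs of the Main Results

### A.1 Warm-started FW (Theorem 3)

Let $\gamma_t=2/(t+1)$ and $\xi_t=\langle\nabla f(x_{t-1}),z_t-x^\star\rangle$. Smoothness and convexity give
$$\varepsilon_t\le(1-\gamma_t)\varepsilon_{t-1}+\gamma_t\xi_t+\tfrac12\gamma_t^2LD^2 .$$
Multiplying by $t(t+1)/2$ and summing,
$$\tfrac12T(T+1)\,\varepsilon_T\le TLD^2+\sum_{t=1}^Tt\,\xi_t .\tag{5}$$

Put $G=\langle\nabla f(z_0),z_0-x^\star\rangle$, so that $0\le G\le\varepsilon_0+LD^2/2$. By (3) with $y=x^\star$, we have $\xi_1\le qG$ and
$$\xi_{t+1}\le q\langle\nabla f(x_t),z_t-x^\star\rangle\le q\,(\xi_t+\gamma_tLD^2).$$
Hence $\xi_t\le q^tG+LD^2\sum_{s=1}^{t-1}q^{t-s}\gamma_s$.

We have $\sum_{t>s}tq^{t-s}=sq/\delta+q/\delta^2$, $\ s\gamma_s\le2$, and $\sum_{s=1}^{T-1}\gamma_s\le2\ln T$. Therefore
$$\sum_{t=1}^Tt\,\xi_t\le\frac{2q}{\delta}\,TLD^2+\frac q{\delta^2}\big(G+2LD^2\ln T\big).$$
Insert this in (5) and use $1+2q/\delta=1/\delta_\star$. ∎

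### A.2 The optimal method (Theorem 4)

We use three standard facts.

- If $f$ is convex and $1$-smooth, its conjugate $\varphi$ is $1$-strongly convex, and $y\in\partial\varphi(\nabla f(y))$.
- Co-coercivity: for such $f$, $\ \|\nabla f(y)-\nabla f(y')\|^2\le\langle\nabla f(y)-\nabla f(y'),y-y'\rangle$.
- Jung's theorem: a finite subset of $\mathcal H$ with diameter at most $1$ lies in a ball of radius $1/\sqrt2$ centered in its convex hull.

The algorithm commutes with translations and scalings, so assume $L=D=1$, $x^\star=0$ and $f(0)=0$. All feasible points then have norm at most $1$. With $g^\star=\nabla f(0)$,
$$\varphi(g^\star)=0,\qquad\varphi(g)\ge\tfrac12\|g-g^\star\|^2,\qquad\langle g^\star,x\rangle\ge0\ \text{ on }\operatorname{conv}(\mathcal A).\tag{6}$$
Constants in $O(\cdot)$ depend only on $\delta$.

**Weights.** Let $\theta=\pi/(2T)$ and
$$\sigma_t=1-\tau_t,\qquad\lambda_t=\sigma_t-\sigma_{t-1}=\sigma_t\gamma_t,\qquad k_t=1-\tau_t^2,\qquad\ell_t=1-\tau_{t-1}\tau_t .$$
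Direct substitution gives
$$\tau_t(1-\gamma_t)+\gamma_t=\tau_{t-1},\qquad\ell_t=\sigma_t+\tau_t\sigma_{t-1}=k_{t-1}+\tau_{t-1}\lambda_t .\tag{7}$$
With $\phi=(t-\frac12)\theta$, we have $\lambda_t=2\sin\phi\,\sin\frac\theta2$ and $\ell_t=\sin^2\phi+\sin^2\frac\theta2$. Consequently,
$$\lambda_t^2\le\theta^2\ell_t,\quad\ \lambda_t\le\theta^2t,\quad\ |\lambda_{t+1}-\lambda_t|\le\theta^2,\quad\ \gamma_t\le\theta\cot\tfrac{t\theta}2\le\tfrac2t,\quad\ 2\sigma_t\ge k_t\ge\tfrac{t^2}{T^2}.\tag{8}$$

Write $\Delta_t=g_t-g_{t-1}$, $\ d_t=g_t-\bar g_t$ and $y_t=x_t-\tau_td_t$. Line 4 gives
$$d_t=(1-\gamma_t)(g_t-\bar g_{t-1})=(1-\gamma_t)(d_{t-1}+\Delta_t).\tag{9}$$
Thus line 3 says that $g_t=\nabla f(y_t)$. This also holds for $t=0$.

**Step 1: a potential.** Let $H_0\equiv0$, and for $t\ge1$ define
$$H_t(g)=\sigma_t\Big[\langle g,x_t\rangle-\varphi(g)-\frac{\tau_t}2\|g-\bar g_t\|^2+\varphi(\bar g_t)\Big].$$
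Here $\varphi(\bar g_t)$ is finite, because $\bar g_t$ is a convex combination of gradients. The function $H_t$ is $k_t$-strongly concave. It is maximized at $g_t$, since $y_t\in\partial\varphi(g_t)$. Put $h_t=H_t(g_t)$.

By (6), $H_t(g^\star)\ge0$. Also $\tau_T=0$ and $\sigma_T=1$. Hence
$$h_t\ge\frac{k_t}2\|g_t-g^\star\|^2,\qquad h_T=f(x_T)+\varphi(\bar g_T)\ge\varepsilon_T .\tag{10}$$

Strong convexity of $\varphi$ gives
$$\sigma_t\varphi(\bar g_t)\le\sigma_{t-1}\varphi(\bar g_{t-1})+\lambda_t\varphi(g_t)-\frac{\sigma_{t-1}\gamma_t}2\|g_t-\bar g_{t-1}\|^2 .$$
By (9),
$$\sigma_t\tau_t\|d_t\|^2=\sigma_{t-1}\tau_t(1-\gamma_t)\|g_t-\bar g_{t-1}\|^2 .$$
By (7), the coefficients $\sigma_{t-1}\gamma_t$ and $\sigma_{t-1}\tau_t(1-\gamma_t)$ add up to $\sigma_{t-1}\tau_{t-1}$. Since $\sigma_tx_t=\sigma_{t-1}x_{t-1}+\lambda_tz_t$, we obtain, with $\xi_t:=\langle g_t,z_t\rangle$,
$$h_t\le H_{t-1}(g_t)+\lambda_t\xi_t\le h_{t-1}+\lambda_t\xi_t-\frac{k_{t-1}}2\|\Delta_t\|^2 .\tag{11}$$

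The oracle inequality (3) with $y=0$ reads $\langle g_{t-1},z_t\rangle\le q\xi_{t-1}$. Therefore
$$\xi_t\le q^t\xi_0+\sum_{s=1}^tq^{t-s}\langle\Delta_s,z_s\rangle,\qquad 0\le\xi_0\le\varepsilon_0+\tfrac12\le\tfrac32 .\tag{12}$$

**Step 2: the directions move slowly.** By (7) and (9),
$$y_t-y_{t-1}=\gamma_t(z_t-x_{t-1}+d_{t-1})-\tau_t(1-\gamma_t)\Delta_t .$$
Apply co-coercivity to $y_t$ and $y_{t-1}$, multiply by $\sigma_t$, and use (7). This gives
$$\ell_t\|\Delta_t\|^2\le\lambda_t\langle\Delta_t,\,z_t-x_{t-1}+d_{t-1}\rangle .\tag{13}$$

Co-coercivity for $y_t$ and $0$ gives
$$(1+\tau_t)\|g_t-g^\star\|\le1+\tau_t\|\bar g_t-g^\star\| .$$
At an index that maximizes $\|g_t-g^\star\|$, we have $\|\bar g_t-g^\star\|\le\|g_t-g^\star\|$, so this maximum is at most $1$. Thus $\|d_t\|\le2$ for all $t$. Since $\ell_t\ge\sigma_t$, inequality (13) yields
$$\|\Delta_t\|\le3\gamma_t\le6/t .\tag{14}$$

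**Step 3: a rough rate.** By (12) and (14), $\xi_t\le O(1/t)$. Then (11) and (8) give $h_t=O(t/T^2)$. Now use (10), and recall that $\bar g_t=\sum_{s=1}^t\lambda_sg_s/\sigma_t$. We get
$$\|g_t-g^\star\|=O(t^{-1/2}),\qquad\|d_t\|=O(t^{-1/2}).\tag{15}$$

**Step 4: the constant.** Sum (11) and insert (12). The term in $\xi_0$ contributes $O(T^{-2})$. The coefficient of $\langle\Delta_s,z_s\rangle$ is $m_s=\sum_{t=s}^T\lambda_tq^{t-s}$, and (8) gives
$$\Big|m_s-\frac{\lambda_s}\delta\Big|\le\frac{\theta^2}{\delta^2}+\frac{s\,\theta^2q^{T-s+1}}{\delta}.$$
By (14), replacing $m_s$ with $\lambda_s/\delta$ costs $O(T^{-2}\ln(2T))$ in total. By (7), (8) and (14), so does replacing $k_{t-1}$ with $\ell_t$. Hence
$$\varepsilon_T\le\sum_{t=1}^T\Big[\frac{\lambda_t}\delta\langle\Delta_t,z_t\rangle-\frac{\ell_t}2\|\Delta_t\|^2\Big]+O(T^{-3/2}).$$

To each summand add $q/\delta$ times the right side of (13) minus its left side, which is nonnegative. Let $c$ be the center given by Jung's theorem for $\{z_1,\dots,z_T\}$. Since $(1+q)/\delta=1+2q/\delta=1/\delta_\star$, the new summand equals
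$$\frac1{\delta_\star}\Big[\lambda_t\langle\Delta_t,z_t-c\rangle-\frac{\ell_t}2\|\Delta_t\|^2\Big]+\frac q\delta\lambda_t\langle\Delta_t,d_{t-1}\rangle+\langle\Delta_t,p_t\rangle,$$
where $p_t=\lambda_t\big(c/\delta_\star-q\,x_{t-1}/\delta\big)$. We bound the three terms in turn.

The bracket is at most $\lambda_t^2\|z_t-c\|^2/(2\ell_t)\le\theta^2/4$. The first terms therefore sum to at most
$$\frac{T\theta^2}{4\delta_\star}=\frac{\pi^2}{16\,\delta_\star T}.$$

The second terms sum to $O(T^{-3/2})$, by (15) and $\lambda_t\|\Delta_t\|\le6\theta^2$.

For the third terms, (8) gives $\|p_t\|=O(t/T^2)$ and $\|p_{t+1}-p_t\|=O(T^{-2})$. Summation by parts and (15) then give
$$\sum_{t=1}^T\langle\Delta_t,p_t\rangle=\langle g_T-g^\star,p_T\rangle-\langle g_0-g^\star,p_1\rangle-\sum_{t=1}^{T-1}\langle g_t-g^\star,p_{t+1}-p_t\rangle=O(T^{-3/2}).$$
This proves the theorem. ∎

### A.3 A resisting oracle

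Theorems 5 and 9 share one construction. Fix $b\in[0,1]$ and $\nu\in(0,1)$, and set
$$\eta=\sqrt{1-(qb+\delta\nu)^2}>0 .$$

We build an orthonormal system $e_0,\dots,e_T$ during the run, with $e_0$ fixed in advance. Let $V_t=\operatorname{lin}\{e_0,\dots,e_t\}$, and let $P_t$ be the orthogonal projection onto $V_t$. The starting point $z_0\in V_0$ has norm at most $1$.

Let $Q\subset V_T$ be a compact set of *hidden atoms* of norm at most $\nu$, symmetric in the case of the span problem. It is prescribed in advance by its coordinates in the system. Thus $P_{t-1}Q$ is determined once $e_0,\dots,e_{t-1}$ are chosen.

On call $t$, with direction $g_t$ and anchor $a_t$, the oracle proceeds as follows.

1. Choose a unit vector $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to $g_1,\dots,g_t$. This is possible in dimension $2T+1$.
2. Let $m_t$ be the minimum of $\langle g_t,\cdot\rangle$ over $Z_{t-1}\cup P_{t-1}Q$.
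3. If the minimum is attained in $Z_{t-1}$, return such a minimizer. Otherwise take a minimizer $y_t\in P_{t-1}Q$ and return
$$z_t=q\,a_t+\delta\,y_t+\eta\,e_t .\tag{16}$$

**Lemma 11.** *Suppose all anchors have norm at most $b$, which is automatic for $b=1$. Then $\mathcal A=Z_T\cup Q$ has radius at most $1$, and every answer is valid for $\mathcal A$.*

*Proof.* By induction, $Z_t\subset V_t$. An answer of the form (16) therefore has squared norm at most $(qb+\delta\nu)^2+\eta^2=1$.

Fix $t$. The direction $g_t$ is orthogonal to $e_t,\dots,e_T$. For $y\in Q$ and $s\ge t$, it follows that
$$\langle g_t,y\rangle=\langle g_t,P_{s-1}y\rangle=\langle g_t,P_{t-1}y\rangle\ge m_t .$$

We claim that $\langle g_t,\cdot\rangle\ge m_t$ on $Z_s$ for all $s\ge t-1$. This holds for $s=t-1$ by definition. If it holds on $Z_{s-1}$, then an answer (16) at call $s$ satisfies
$$\langle g_t,z_s\rangle=q\langle g_t,a_s\rangle+\delta\langle g_t,y_s\rangle\ge m_t .$$
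In the symmetric case the same argument applies to $-z_s$.

Hence $m_t=\min_{\mathcal A}\langle g_t,\cdot\rangle$. An answer taken from $Z_{t-1}$ is an exact minimizer, and an answer (16) satisfies Definition 1 with equality. ∎

### A.4 Sublinear lower bounds (Theorem 5)

By scaling, take $L=1$ and $D=\sqrt2$. Fix $\nu\in(0,1)$ and $\vartheta\in(0,\pi/2)$, and let $z_0=\nu e_0$. For part (a), take $b=1$. For part (b), the condition $f(a)\le f(z_0)$ means $\|a\|\le\nu$, so take $b=\nu$.

Define
$$N=\frac{\delta^2T}{\eta^2},\qquad\psi(s)=\frac{\vartheta}{\cos(\vartheta(1-s))},\qquad\psi_t=\psi(t/T).$$
The function $\psi$ is smooth, positive and decreasing on $[0,1]$. We use one hidden atom $u$ and a dual certificate $w$:
$$u=\frac\eta\delta\sum_{t=1}^T\Big(1-\frac{\psi_t}{\psi_{t-1}}\Big)e_t,\qquad w=\frac{\psi_0}{\nu N}\,e_0+\frac{\eta}{\delta T}\sum_{t=1}^T\psi_{t-1}e_t .$$
As $T\to\infty$, Riemann sums give
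$$N\|w\|^2\to\int_0^1\psi^2=\vartheta\tan\vartheta,\qquad N\|u\|^2\to\int_0^1\Big(\frac{\psi'}\psi\Big)^2=\vartheta\tan\vartheta-\vartheta^2 .\tag{17}$$

For large $T$ we thus have $\|u\|\le\nu$, and Lemma 11 applies with $Q=\{u\}$. All atoms have nonnegative coordinates and norm at most $1$, so $\operatorname{diam}(\mathcal A)\le\sqrt2$. The instance is admissible, because $\varepsilon_0\le\nu^2/2$.

**All answers lie on one hyperplane.** We claim that $\langle w,z_t\rangle=\psi_0/N$ for every $t$. This holds for $t=0$. The definitions give
$$\langle w,P_{t-1}u\rangle=\frac{\psi_0-\psi_{t-1}}N,\qquad\eta\,\langle w,e_t\rangle=\frac{\delta\,\psi_{t-1}}N .$$
The anchor $a_t$ is a convex combination of earlier answers. By induction, an answer (16) therefore satisfies
$$N\langle w,z_t\rangle=q\psi_0+\delta(\psi_0-\psi_{t-1})+\delta\psi_{t-1}=\psi_0 .$$

**The error.** The output lies on the same hyperplane, so
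$$f(x_T)\ge\langle w,x_T\rangle-\tfrac12\|w\|^2=\frac{\psi_0}N-\tfrac12\|w\|^2 .$$
On the other hand, $f(x^\star)\le f(u)=\frac12\|u\|^2$. By (17),
$$N\varepsilon_T\ge\psi_0-\frac N2\big(\|w\|^2+\|u\|^2\big)\ \longrightarrow\ \frac{\vartheta^2}2+\vartheta\,\frac{1-\sin\vartheta}{\cos\vartheta}>\frac{\vartheta^2}2 .$$
This lower bound does not depend on the method. Since $LD^2=2$, for all large $T$,
$$\varepsilon_T\ge\frac{\vartheta^2}4\cdot\frac{\eta^2}{\delta^2}\cdot\frac{LD^2}T .$$

Finally, let $\vartheta\to\pi/2$ and $\nu\to0$. The ratio $\eta^2/\delta^2$ tends to $(1-q^2)/\delta^2=1/\delta_\star$ in part (a), and to $1/\delta^2$ in part (b). ∎

### A.5 The simplex (Theorem 7)

The oracle makes each vertex wait for about $1/\delta$ calls before it can become the main component of an answer.

Let $m=\lfloor1/(8\delta)\rfloor$, so that $m\ge1/(16\delta)$ and $q^{2m}\ge3/4$. For vertices $u,v,w$ of the simplex and a *phase* $j$, put
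$$z(u,v,w,j)=q^{j+m}\,u+q^j(1-q^m)\,v+(1-q^j)\,w .$$
The atoms are these points for $0\le j<m$. They lie in the simplex and include its vertices. The oracle stores a label $(u,v,w,j)$ with each answer. The starting atom is the vertex $e_1$, with label $(e_1,e_1,e_1,0)$.

**The oracle.** On a call $(g,a)$, let $s$ be a vertex that minimizes $\langle g,\cdot\rangle$. Choose as *parent* an element $z$ of $z_0,\dots,z_{t-1}$ that minimizes $\langle g,\cdot\rangle$, and let $(u,v,w,j)$ be its label. Break all ties by the smallest index.

- If $j+1<m$, return the atom with label $(u,v,s,j+1)$.
- If $j+1=m$, let $u'$ be whichever of $u,v$ has the smaller inner product with $g$. Return the atom with label $(u',s,s,0)$.

In both cases the answer arises from $qz+\delta s$ by moving mass to vertices whose inner product with $g$ is no larger. Since $\langle g,z\rangle\le\langle g,a\rangle$, inequality (3) holds.

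**Counting main components.** The parent relation makes the calls a rooted tree with $T$ edges. Call a node *mature* if it has phase $0$ and a descendant $m$ generations below it. Paths of length $m$ descending from different mature nodes share no edge. So there are at most $T/m$ mature nodes.

By induction, the first entry of every label is either $e_1$ or the second entry of a mature node's label. The first entries thus form a set of at most $k=\lfloor1+16\delta T\rfloor$ vertices.

Every answer has mass at least $q^{2m}\ge3/4$ on this set, and so does every $x\in\operatorname{conv}(Z_T)$. By Cauchy-Schwarz and $n=4k$,
$$f(x)-f(x^\star)\ge\frac12\Big(\frac9{16k}-\frac1{4k}\Big)=\frac{5}{64}\cdot\frac{LD^2}k\ge\frac{LD^2}{13k}.\qquad∎$$

### A.6 Warm-started MP (Theorem 8)

Let $c_t=-\langle\nabla f(x_{t-1}),z_t\rangle$ and $G_t=\max_{z\in\mathcal A}\langle-\nabla f(x_t),z\rangle$. Let $\Pi$ be the projection onto $\operatorname{lin}(\mathcal A)$. The width assumption and strong convexity give
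$$G_t\ge\omega r\,\|\Pi\nabla f(x_t)\|\ge\omega r\sqrt{2\mu\varepsilon_t}.$$
By smoothness,
$$\varepsilon_t\le\varepsilon_{t-1}-\frac{\delta(2-\delta)}{2Lr^2}\,c_t^2 ,\tag{18}$$
so the errors do not increase.

The first call gives $c_1\ge\delta G_0\ge0$. If $c_t\ge0$, the Lipschitz bound on the gradient gives
$$-\langle\nabla f(x_t),z_t\rangle\ge c_t-\delta c_t=qc_t .$$
Then (3) yields $c_{t+1}\ge q^2c_t+\delta G_t\ge0$. Unrolling this recursion and using monotonicity of the errors,
$$c_t\ge\delta\sum_{j=0}^{t-1}q^{2j}G_{t-1-j}\ge\frac{1-q^{2t}}{2-\delta}\,\omega r\sqrt{2\mu\varepsilon_{t-1}} .$$

Inserting this in (18) gives
$$\varepsilon_t\le\Big(1-(1-q^{2t})^2\,\delta_\star\frac\mu L\,\omega^2\Big)\varepsilon_{t-1}.$$
The theorem follows from $1-x\le e^{-x}$ and
$$\sum_{t=1}^T(1-q^{2t})^2\ge T-\frac{2q^2}{1-q^2}\ge T-\frac1\delta .\qquad∎$$

### A.7 Linear lower bounds (Theorem 9 and Corollary 10)

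Apply Lemma 11 with $e_0=x^\star/\omega$, $\ z_0=0$, $\ \nu=\omega$, and $Q$ the ball of radius $\omega$ in $V_T$. Then $\mathcal A$ is symmetric and contains $x^\star$. Its span is $V_T$, so $\mathrm{mDW}(\mathcal A)\ge\omega$.

Let $S_t=\operatorname{lin}(Z_t)\subset V_t$, and let $\rho_t\in V_t$ be the component of $x^\star$ orthogonal to $S_t$. If call $t$ repeats an earlier atom, then $\rho_t=\rho_{t-1}$.

Otherwise, let $v\in V_{t-1}$ be the component of $\delta y_t$ orthogonal to $S_{t-1}$, so that $\|v\|\le\delta\omega$. Since $a_t\in S_{t-1}$, the space $S_t$ is the orthogonal sum of $S_{t-1}$ and the line through $v+\eta e_t$. Hence
$$\|\rho_t\|^2=\|\rho_{t-1}\|^2-\frac{\langle\rho_{t-1},v\rangle^2}{\|v\|^2+\eta^2}\ge\frac{\eta^2}{\delta^2\omega^2+\eta^2}\,\|\rho_{t-1}\|^2 .$$
As $\varepsilon_T\ge\frac12\|\rho_T\|^2$ and $\varepsilon_0=\frac12\|\rho_0\|^2$, this proves (4).

For $b=1$,
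$$\eta^2=\delta(1-\omega)(2-\delta+\delta\omega)\ge(1-\omega)\,\delta(2-\delta).$$
Together with $1+x\le e^x$, this gives the second bound of Theorem 9.

For $b=0$, we have $\eta^2=1-\delta^2\omega^2$, and (4) becomes $\varepsilon_T\ge(1-\delta^2\omega^2)^T\varepsilon_0$. This is the first bound of Corollary 10. For the second, take $\omega^2=1/(\delta^2(T+1))$, and use $\varepsilon_0=\omega^2/2$ and $\big(1-\frac1{T+1}\big)^T\ge1/e$. ∎
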